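\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{How Much Data Does a Monopolist Certifier Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender who knows his quality $\theta$ seeks approval from a receiver who wants to approve only if $\theta>0$. The receiver commits to a standard of evidence and has no control over fees. A monopolist certifier sells sequential tests of Brownian data for upfront fees. He can secretly stop or withhold a test, but cannot edit or restart it. All types value approval equally, and quality has a smooth positive density $f$ on a bounded interval.

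When data are free, approving at the first passage of a high constant barrier leads the certifier to make no errors. If the prior's hazard rate has a positive derivative, a barrier works exactly when it is at least $f(0)/\mu$, where $\mu$ is the share of good types. When data cost $c$ per unit of time, the least sum of decision loss and data cost over all standards is of order $c\log(1/c)$ as $c\to0$. Under the hazard rate condition it is asymptotic to $\frac{f(0)^2}{3\mu}c\log(1/c)$, and a barrier with a deadline attains this. By contrast, every zero-profit market with upfront fees loses at least a constant times $c^{2/3}$, whatever the standard. So does a receiver who tests for herself without fees.
\end{abstract}

\section*{Introduction}

A regulator who approves products seldom tests them. She states what evidence she will accept, and a laboratory sells tests to the applicants. If the laboratory has market power, its fee may keep bad products away. It may also use its freedom over test design to sell them a chance of approval. Which effect prevails when the standard is well chosen?

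Chopra \cite{chopra} studies this question with two sender types and a certifier who can run any experiment for free. If a share $\mu$ of senders is good, a likelihood ratio threshold above $1/\mu$ makes a monopolist pass every good sender and exclude every lemon. Other standards lead to pooling, so the effect of monopoly on efficiency is ambiguous. With free experiments, however, a receiver could simply demand perfect evidence, under any market structure. What market power contributes can only be measured when evidence takes resources to produce.

This paper lets quality $\theta$ vary continuously and builds evidence from noisy data. A test observes a Brownian motion with drift $\theta$ at cost $c$ per unit of time. Good and bad types can be arbitrarily close, so finite data cannot tell them apart. As in \cite{chopra}, the sender knows his type, values approval at one, and privately buys a test from a menu for an upfront fee. The receiver commits to a standard. She sees a complete data record or nothing, and she never sees the stopping rule. The prior has a smooth positive density $f$ on a bounded interval, and $h=f(0)/\mu$ is its hazard rate at the marginal type. Call the prior regular if its hazard rate has a positive derivative.

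The first result concerns free data. The receiver obtains her first best by approving when the data first reach a sufficiently high constant barrier $b$. For regular priors this works if and only if $b\ge h$. A good type $\theta$ is then tested for an expected time $b/\theta$, although telling $\theta$ from $-\theta$ by data alone takes time of order $1/\theta^2$. No standard achieves the first best with asymptotically less than $h/\theta$.

The second result solves the receiver's problem to first order when data are costly. Over all standards, the least sum of decision loss and data cost for a regular prior is
\[
(1+o(1))\,\frac{f(0)^2}{3\mu}\;c\log\frac1c\qquad\text{as }c\to0 .
\]
The barrier $h$ with the deadline $c^{-2/3}$ attains it. The lower bound, and the order $c\log(1/c)$, hold without regularity. No monotonicity is imposed on standards, tests or menus.

The third result shows that this efficiency requires taking the sender's rent. Any market with upfront fees that leaves senders a fixed positive rent loses at least a constant times $c^{2/3}$. This covers zero-profit competition and testing by the receiver without fees. With cheap data and a well chosen standard, monopoly is therefore better than both by an unbounded factor.

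Sections 1 and 2 set out the model and bound the certifier's revenue. Section 3 gives the three theorems. Section 4 carries the first best and the comparison with competition over to discrete observations from normal or bounded exponential families. Section 5 discusses related work and the limits of the results. Proofs are in the appendix.

\section{Model}

\subsection{Timing}
\begin{enumerate}
\item The receiver commits to a standard.
\item The certifier offers a menu of tests and upfront fees.
\item The sender, knowing his type, buys at most one test. The receiver does not see his choice.
\item The certifier runs the test as sold, and submits its record or submits nothing.
\item The receiver applies the standard. Without a record she rejects.
\end{enumerate}

\subsection{Sender and Receiver}

The type $\theta$ lies in $\Theta=[\theta_L,\theta_H]$, where $\theta_L<0<\theta_H$. Its distribution $F$ has a continuously differentiable density with $0<\underline f\le f\le\overline f$. Approval gives the sender $1$ and the receiver $\theta$. Rejection gives both $0$. Types $\theta>0$ are \emph{good} and types $\theta<0$ are \emph{lemons}. Put
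\[
\mu=1-F(0),\qquad h=f(0)/\mu .
\]
The prior is \textbf{regular} if $f/(1-F)$ has a positive derivative on $[\theta_L,\theta_H)$. Log-concave densities are regular. Regularity is assumed only where stated.

\subsection{Information}

Under $\P_\theta$ the data are $X_t=\theta t+W_t$, where $W$ is a standard Brownian motion. A \textbf{record} is a finite initial segment $(X_s)_{s\le t}$ of the data. Its likelihood ratio against type $0$ is $\exp(\theta X_t-\theta^2t/2)$. A \textbf{standard} is any measurable map from records to approval probabilities.

A \textbf{test} consists of a stopping time $\sigma\in[0,\infty]$ and a decision, taken at $\sigma<\infty$, whether to submit the record $(X_s)_{s\le\sigma}$. Both may be randomized. The certifier can thus abandon a test or suppress its result. He cannot forge data, start afresh, or leave some of his data out of a submitted record.

Given a standard and a test, let $A$ be the event that a record is submitted and approved. The test's \textbf{pass function} is
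\begin{equation}\label{eq:pass}
a(\theta)=\P_\theta(A)=\E_0\big[e^{\theta X_\sigma-\theta^2\sigma/2};A\big].
\end{equation}
It is lower semicontinuous by Fatou's lemma.

\subsection{Monopolist Certifier}

A test costs the certifier $c\sigma$, where $c\ge0$. When $c=0$ all tests are free.

A \textbf{menu} assigns to each type $\theta$ a fee $p(\theta)\ge0$ and a test with duration $\sigma_\theta$, pass event $A_\theta$ and pass function $a_\theta$. Buying nothing is the empty test at fee zero. Write
\[
q(\theta)=a_\theta(\theta),\qquad u(\theta)=q(\theta)-p(\theta),\qquad T(\theta)=\E_\theta\sigma_\theta .
\]
The functions $p$, $T$ and $(\theta,y)\mapsto a_\theta(y)$ must be measurable. The assignment must be individually rational and incentive compatible:
\[
u(y)\ge0,\qquad u(y)\ge a_\theta(y)-p(\theta)\qquad\text{for all }\theta,y\in\Theta .
\]
Revenue, rent, data cost and profit are
\[
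R=\int p\,dF,\qquad U=\int u\,dF,\qquad C=c\int T\,dF,\qquad \Pi=R-C .
\]
The error probability $r(\theta)$ equals $q(\theta)$ for a lemon and $1-q(\theta)$ for a good type. The \textbf{decision loss} and the \textbf{total loss} are
\[
D=\int|\theta|\,r(\theta)\,dF(\theta),\qquad L=D+C .
\]
Thus $D$ is the receiver's shortfall from her first best, and $L$ is the usual Bayes risk of sequential analysis. Standards are judged by $L$, with fees treated as transfers.

Throughout, $K$ and $\kappa$ are positive constants that may change from line to line. They may depend on $F$ and on parameters that have been fixed, but not on $c$ or on the menu. In results about all standards, they do not depend on the standard.

\section{Equilibrium}

Fix a standard, and let $\overline\Pi$ be the supremum of profit over menus. A menu is \textbf{$c$-optimal} if $\Pi\ge\overline\Pi-c$. At $c=0$ this is exact optimality. For $c>0$ such menus always exist, and they include every exact optimum. The bounds for $c>0$ hold for all of them, so no selection is needed.

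Let $\tau_b$ be the first time $X$ reaches $b>0$. The \textbf{barrier standard} $b$ approves exactly the records that end at $\tau_b$. With a \textbf{deadline} $\bar t$, it also requires $\tau_b\le\bar t$. For $\theta>0$, the barrier is reached almost surely and $\E_\theta\tau_b=b/\theta$.

For $b\ge h$ define
\[
\lambda_b(\theta)=\Big(F(0)+\frac{f(0)}b-F(\theta)\Big)^+,\qquad g_b(\theta)=f(\theta)-b\lambda_b(\theta).
\]
Note that $0\le\lambda_b\le1$, that $\lambda_b(\theta_H)=0$, and that $\lambda_h=1-F$.

\begin{lem}\label{lem:sign}
For every sufficiently large $b$ there is $\kappa>0$ such that
\begin{equation}\label{eq:sign}
g_b(\theta)/\theta\ge\kappa\qquad\text{for all }\theta\ne0 .
\end{equation}
If the prior is regular, this holds for every $b\ge h$.
\end{lem}

\begin{proof}
We have $g_b=\min\{f,G_b\}$, where $G_b=f-f(0)+b(F-F(0))$. It suffices to bound $G_b(\theta)/\theta$ away from zero. For large $b$ this follows from $G_b(0)=0$ and $G_b'=f'+bf\ge1$.

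For a regular prior, $G_h=f-h(1-F)$ has the sign of $\theta$ and $G_h'(0)>0$. So $G_h(\theta)/\theta$ extends to a positive continuous function on $\Theta$. Finally, $G_b=G_h+(b-h)(F-F(0))$.
\end{proof}

\begin{prop}\label{prop:rev}
Under a barrier $b\ge h$, with or without a deadline, every menu satisfies
\begin{equation}\label{eq:virtual}
R\le\int_\Theta\E_\theta\big[g_b(\theta)+\lambda_b(\theta)\,\theta\,\tau_b\,;\,A_\theta\big]\,d\theta .
\end{equation}
If \eqref{eq:sign} holds, then every menu satisfies
\begin{equation}\label{eq:align}
R\le\mu-\kappa D .
\end{equation}
\end{prop}

\begin{proof} See the appendix. \end{proof}

The quantity inside the expectation in \eqref{eq:virtual} is the virtual value of passing type $\theta$ on a particular record. All approved records end at the same height. As a result, under \eqref{eq:sign}, the virtual value has the sign of $\theta$ on every one of them, and the certifier gains nothing by selecting among records. Inequality \eqref{eq:align} says that he pays for the receiver's errors in lost revenue.

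\section{Equilibrium Outcomes}

\subsection{Separating Standards}

Let $c=0$. A standard is \textbf{separating} if an optimal menu exists and every optimal menu has $D=0$.

\begin{thm}\label{thm:free}
Let $c=0$.
\begin{enumerate}
\item[(i)] Every sufficiently high barrier $b$ is separating. If the prior is regular, the barrier $b$ is separating if and only if $b\ge h$. In every optimal menu under a separating barrier, almost every good type pays $1$ and has $T(\theta)=b/\theta$.
\item[(ii)] Under any standard, an optimal menu with $D=0$ satisfies
\[
\operatorname*{ess\,lim\,inf}_{\theta\downarrow0}\ \theta\,T(\theta)\ge h .
\]
\end{enumerate}
\end{thm}

\begin{proof} See the appendix. \end{proof}

The condition $b\ge h$ is the counterpart of the threshold $1/\mu$ in \cite{chopra}. There, the log likelihood ratio between the two types must exceed $\log(1/\mu)$, the growth in the log size of the market when lemons are served. Here $X_t$ is the slope of the log likelihood at the marginal type, and $h$ is the rate at which the log size of the market grows as the cutoff falls.

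Menus matter for the threshold. The test that is never abandoned passes a lemon with probability $e^{2b\theta}$. Selling it at one price to all types above $\theta<0$ earns $e^{2b\theta}(1-F(\theta))$. For a regular prior this is at most $\mu$ as soon as $b\ge h/2$. For $h/2\le b<h$ the certifier still profits from lemons, by offering tests with very different deadlines. The proof of part (ii) builds such a menu under an arbitrary standard.

\begin{rem}
Under a separating barrier, almost surely only good types submit records and only lemons stay silent. The receiver's decisions on the path are therefore optimal after the fact. The certifier also has no profitable deviation when she keeps her standard after every menu, which is the kind of stability asked for by the consistent evaluation refinement of \cite{chopra}. The lower bounds in Theorems \ref{thm:free} and \ref{thm:cost} do use her commitment.
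\end{rem}

\subsection{Optimal Standard with Costly Data}

\begin{thm}\label{thm:cost}
The following hold as $c\downarrow0$.
\begin{enumerate}
\item[(i)] Uniformly over all standards and all $c$-optimal menus,
\[
L\ge(1-o(1))\,\frac{f(0)^2}{3\mu}\;c\log\frac1c .
\]
\item[(ii)] Under any fixed, sufficiently high barrier, every $c$-optimal menu has $L\le Kc\log(1/c)$.
\item[(iii)] Let the prior be regular. Under the barrier $h$ with deadline $c^{-2/3}$, every $c$-optimal menu has $D\le Kc$ and
\[
L\le\frac{f(0)^2}{3\mu}\;c\log\frac1c+Kc .
\]
\end{enumerate}
\end{thm}

\begin{proof} See the appendix. \end{proof}

The constant has a direct reading. Errors on types within $c^{1/3}$ of the margin can be held to a loss of order $c$. Each higher type needs time about $h/\theta$, as in Theorem \ref{thm:free}. Integrating $cf(0)h/\theta$ from $c^{1/3}$ upward gives the leading term. So almost all of the loss is spent on data about senders whom the certifier already knows to be good. These data are what deters him from selling to lemons.

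Part (ii) asks little of the receiver. She needs only a lower bound on $f$ and an upper bound on $|f'|$, and she need not know $c$.

\subsection{Sender Rent and Competition}

The next result applies to every menu, whether or not it maximizes profit.

\begin{thm}\label{thm:rent}
For all sufficiently small $c>0$, every standard and every menu satisfy
\[
L+c\ge\kappa\,U\,c^{2/3}.
\]
Consequently, for each $\rho\in(0,\mu]$ and all sufficiently small $c>0$, every menu with $\Pi\le\mu-\rho$ has $L\ge\kappa\rho\,c^{2/3}$, under every standard.
\end{thm}

\begin{proof} See the appendix. \end{proof}

Suppose several certifiers sell tests for upfront fees and each sender buys at most one. The senders' choices then form a menu. If total profit is zero, the theorem gives $L\ge\kappa c^{2/3}$, whatever the form of competition. The same holds if the receiver runs any sequential procedure herself and charges nothing. By Theorem \ref{thm:cost}(ii), both lose more than a monopoly facing a high barrier, by a factor of at least $\kappa c^{-1/3}/\log(1/c)$.

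The reason is that a rent for good types must be denied to nearby lemons, and only data can do that. A monopolist who takes the rent removes the need for most of the data.

\begin{rem}
A receiver who could dictate both the fee and the test would do better still. She could charge $1$, serve the types above $\eps$, and let first the barrier and then $\eps$ tend to zero. This drives $L$ to zero. Theorem \ref{thm:cost} therefore measures the cost of leaving these choices to the certifier.
\end{rem}

\section{Discrete Observations}

Now let the data be independent draws $\xi_1,\xi_2,\dots$ from $e^{\theta\xi-\psi(\theta)}\P_0(d\xi)$, each costing $c$. The law $\P_0$ is nondegenerate with mean zero, and is either standard normal or boundedly supported. Bernoulli trials are an example. Put $S_n=\xi_1+\dots+\xi_n$.

A random walk overshoots a barrier, so approved records no longer end at the same height. The following rule restores this property on average at each step. For $z>0$, choose a function $\varphi_z$ that is $0$ below a cutoff, $1$ above it and possibly fractional at it, such that
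\[
\varphi_z=1\text{ on }[z,\infty),\qquad \E_0\big[(\xi-z)\varphi_z(\xi)\big]=0 .
\]
Such a function exists. The expectation is nonnegative for the indicator of $[z,\infty)$, and it moves continuously to $-z$ as the randomized cutoff falls. The \textbf{corrected barrier} $b$ approves at draw $n$ with probability $\varphi_{b-S_{n-1}}(\xi_n)$. A sender who has not yet been approved has $S_n<b$, so the rule is well defined.

In this section approval is final. The certifier may abandon a test before any draw, but cannot suppress an approval once it has occurred.

\begin{prop}\label{prop:disc}
In this model, fix a sufficiently high corrected barrier. At $c=0$ it is separating, with $T(\theta)\le K/\theta$ for good types. For small $c>0$, every $c$-optimal menu has $L\le Kc\log(1/c)$. Moreover, Theorem \ref{thm:rent} continues to hold for every standard.
\end{prop}

\begin{proof} See the appendix. \end{proof}

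\section{Literature Review and Discussion}

The closest paper is \cite{chopra}. The privately purchased menu of tests, and the idea that a demanding standard makes exclusion profitable, come from there. The contribution here is to determine how much data this discipline takes when types are continuous, and to compare market structures on that basis.

In Lizzeri \cite{lizzeri}, a monopolist can take the surplus while revealing almost nothing, and competition can produce full revelation. Theorem \ref{thm:rent} shows that taking the surplus has a social use once tests are costly. DeMarzo, Kremer and Skrzypacz \cite{dks}, Ali et al.\ \cite{ali}, and Asseyer and Weksler \cite{aw} study the design and regulation of tests under voluntary disclosure. Celik and Strausz \cite{cs} compare what a monopolist learns by screening with what he learns by testing. Boleslavsky and Kolb \cite{bk} show that a monopolist's screening can help the receiver when the sender's private information concerns his preferences.

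Henry and Ottaviani \cite{ho} and McClellan \cite{mcclellan} study approval based on Brownian evidence gathered by the applicant. Tetenov \cite{tetenov} and Bates et al.\ \cite{bates} show how an entry cost lets a testing rule deter informed bad applicants. Chugg, Ghosh and Ramdas \cite{cgr} extend this to adaptive experiments. In these three papers the entry cost is given or announced by the principal. Here a third party sets it for profit, and can also tailor the tests.

The purely statistical version of the problem is Chernoff's \cite{chernoff}, where $c^{2/3}$ is the natural scale of the Bayes risk. A barrier is a test of power one in the sense of Robbins \cite{robbins}. Farrell \cite{farrell} shows that such a test needs time of order $\theta^{-2}\log\log(1/\theta)$, along a sequence $\theta\downarrow0$, if the marginal type fails with positive probability. The barrier escapes this bound because the marginal type passes surely and the fee keeps lemons out.

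Several tools are borrowed. Proposition \ref{prop:rev} applies Myerson's virtual values \cite{myerson} record by record. That fees can make a weak signal go a long way is familiar from Cr\'emer and McLean \cite{cm} and Riordan and Sappington \cite{rs}. The corrected barrier uses the mean of an upper tail, as does the embedding of Az\'ema and Yor \cite{ay}.

The proofs rely on the sender knowing his type, on a common value of approval, and on submitted records being complete. They leave open the leading constant for priors that are not regular. The lower bounds of Theorems \ref{thm:free} and \ref{thm:cost} are proved only for Brownian data.

\section{Appendix}

\subsection{Useful Lemmas}

For every $x>0$ we have $\int r\,dF\le2\overline fx+D/x$. Since $R+U=\int q\,dF$, minimizing over $x$ gives
\begin{equation}\label{eq:surplus}
|R+U-\mu|\le K\sqrt D .
\end{equation}
Wald's identities are used freely: if $\E_\theta\sigma<\infty$, then $\E_\theta W_\sigma=0$ and $\E_\theta W_\sigma^2=\E_\theta\sigma$.

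\begin{lem}\label{lem:hell}
Let $\E_\theta\sigma<\infty$. Let $Y\in[0,1]$ be determined by the data up to $\sigma$ and the players' randomizations. Then for every $y$,
\[
\big|\sqrt{\E_yY}-\sqrt{\E_\theta Y}\big|\le|\theta-y|\sqrt{\E_\theta\sigma/2},
\qquad
\E_yY\le2\E_\theta Y+(\theta-y)^2\E_\theta\sigma .
\]
\end{lem}

\begin{proof}
Let $\pi_\theta,\pi_y$ be densities of the two stopped laws with respect to a common measure. By the triangle inequality in $L^2$, the left side of the first inequality is at most $\|\sqrt{\pi_\theta}-\sqrt{\pi_y}\|_2$. The square of this Hellinger distance is at most the relative entropy $\E_\theta\log(\pi_\theta/\pi_y)$. By Wald's identity the latter is $(\theta-y)^2\E_\theta\sigma/2$. The second inequality follows by squaring.
\end{proof}

Write $\partial a(\theta)=\liminf_{n}n\,[a(\theta+1/n)-a(\theta)]$.

\begin{lem}\label{lem:rent}
Suppose every test in a menu satisfies $a(\theta+\eps)-a(\theta)\ge-K\eps$ whenever $\theta_L\le\theta<\theta+\eps\le\theta_H$. Then for $b\ge h$,
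\[
R\le\int_\Theta\big[f(\theta)q(\theta)-\lambda_b(\theta)\,\partial a_\theta(\theta)\big]\,d\theta .
\]
\end{lem}

\begin{proof}
Incentive compatibility gives $a_\theta(\theta+\eps)-a_\theta(\theta)\le u(\theta+\eps)-u(\theta)$. Also $0\le u\le1$, $\lambda_b(\theta_H)=0$, and $\lambda_b(\theta-\eps)-\lambda_b(\theta)\le F(\theta)-F(\theta-\eps)$. Hence
\begin{align*}
\int_{\theta_L}^{\theta_H-\eps}\lambda_b(\theta)\,[a_\theta(\theta+\eps)-a_\theta(\theta)]\,d\theta
&\le\int_{\theta_L+\eps}^{\theta_H}[\lambda_b(\theta-\eps)-\lambda_b(\theta)]\,u(\theta)\,d\theta+\int_{\theta_H-\eps}^{\theta_H}\lambda_bu\,d\theta\\
&\le\eps U+K\eps^2 .
\end{align*}
Divide by $\eps=1/n$. Fatou's lemma gives $U\ge\int\lambda_b\,\partial a_\theta(\theta)\,d\theta$. Now use $R=\int q\,dF-U$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rev}}

On the pass event of any test, $\sigma=\tau_b$ and $X_\sigma=b$. By \eqref{eq:pass}, $a(\theta)=\E_0[e^{\theta b-\theta^2\tau_b/2};A]$. Dominated convergence shows that $a$ is continuous, and differentiable at $\theta\ne0$ with
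\[
a'(\theta)=\E_\theta[b-\theta\tau_b;A].
\]
This is nonnegative for $\theta<0$. It is at least $-b$ for $\theta>0$, because $\theta\E_\theta\tau_b=b$. So Lemma \ref{lem:rent} applies and gives \eqref{eq:virtual}.

Assume \eqref{eq:sign}. For $\theta<0$ the integrand in \eqref{eq:virtual} is at most $g_bq=-|g_b|r$. For $\theta>0$ it is at most $g_bq+b\lambda_b=f-g_br$. Therefore $R\le\mu-\int|g_b|\,r\,d\theta\le\mu-\kappa D$. \qed

\subsection{A Profitable Deviation}

Both lower bounds rest on one construction. It turns tests that pass good types too quickly into a menu that earns more than $\mu$. Fix any standard and any menu. Call a good type $\theta$ \textbf{$(s,\eta)$-fast} if
\[
T(\theta)\le s/\theta\qquad\text{and}\qquad r(\theta)\le\eta\theta .
\]

\begin{lem}\label{lem:block}
Let $0<s<s_1$. There are $\eta,\zeta\in(0,1)$ and $K_1>0$, depending only on $s$ and $s_1$, with the following property. If $\theta$ is $(s,\eta)$-fast, there is a test of duration at most $1/(\eta\theta^2)$ whose pass function satisfies
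\[
1-a(0)\le K_1\theta,\qquad -s_1y\le a(-y)-a(0)\le2K_1y\quad\text{for }0\le y\le\zeta\theta .
\]
\end{lem}

\begin{proof}
Choose $\eta\in(0,1)$ with $s+(3s+1)\sqrt\eta<s_1$. Let $\sigma$ and $A$ belong to the test of type $\theta$, and write $T=T(\theta)$. Put $t_1=\eta/\theta^2$ and $t_2=1/(\eta\theta^2)$. The new test stops at $\sigma'=\sigma\wedge t_2$ and withholds further records so that its pass event is
\[
B=A\cap\big(\{\sigma\le t_1\}\cup\{\sigma\le t_2,\ X_\sigma<0\}\big).
\]

\emph{Size and duration under type $0$.} Markov's inequality gives $\P_\theta(B^c)\le r(\theta)+T/t_1\le(\eta+s/\eta)\theta$. Apply Lemma \ref{lem:hell} to $Y=\mathbf 1_{B^c}$ and to $Y=\sigma'/t_2$. This gives
\[
1-a(0)\le2(\eta+s/\eta)\theta+s\theta,\qquad \E_0\sigma'\le(2+1/\eta)\,s/\theta .
\]
Choose $K_1$ so that these bounds are at most $K_1\theta$ and $K_1/\theta$.

\emph{Slope at type $0$.} We have $\E_0[X_\sigma;B]=\E_\theta[X_\sigma Z;B]$, where $Z=\exp(-\theta X_\sigma+\theta^2\sigma/2)$. If $X_\sigma<0$, then $Z\ge1$ and $X_\sigma Z\le X_\sigma$. On $B\cap\{X_\sigma\ge0\}$ we have $\sigma\le t_1$, so $Z\le e^{\theta^2\sigma/2}\le1+\theta^2\sigma$. Thus
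\begin{equation}\label{eq:slope}
\E_0[X_\sigma;B]\le\E_\theta[X_\sigma;B]+\theta^2\,\E_\theta[X_\sigma^+\sigma;\sigma\le t_1].
\end{equation}
For the first term, $\E_\theta X_\sigma=\theta T\le s$ and $X_\sigma^-\le|W_\sigma|$. The event $B^c\cap\{X_\sigma<0\}$ lies in $A^c\cup\{\sigma>t_2\}$, which has $\P_\theta$-probability at most $(1+s)\eta\theta$. By Cauchy--Schwarz,
\[
\E_\theta[X_\sigma;B]\le s+\E_\theta[X_\sigma^-;B^c]\le s+\sqrt{T(1+s)\eta\theta}\le s+(1+s)\sqrt\eta .
\]
For the second term, use $X_\sigma^+\le|W_\sigma|+\theta\sigma$ and $\E_\theta[\sigma^2;\sigma\le t_1]\le t_1T$. The term is at most
\[
\theta^2\big(T\sqrt{t_1}+\theta t_1T\big)=\theta T(\sqrt\eta+\eta)\le2s\sqrt\eta .
\]
So \eqref{eq:slope} is at most $s+(3s+1)\sqrt\eta$.

\emph{Lower bound.} For $0\le y\le\zeta\theta$, formula \eqref{eq:pass} and $e^x\ge1+x$ give
\[
a(-y)-a(0)\ge-y\,\E_0[X_\sigma;B]-\frac{y^2}2\E_0\sigma'\ge-y\Big(s+(3s+1)\sqrt\eta+\frac{\zeta K_1}2\Big).
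\]
This is at least $-s_1y$ when $\zeta$ is small.

\emph{Upper bound.} Use $v-w\le2\sqrt v\,(\sqrt v-\sqrt w)$ with $v=1-a(0)$ and $w=1-a(-y)$. Lemma \ref{lem:hell}, applied from type $0$, gives
\[
a(-y)-a(0)\le2\sqrt{K_1\theta}\;y\sqrt{K_1/(2\theta)}\le2K_1y .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:dev}
Let $0<s<h$. There are $\eta,\zeta,\gamma\in(0,1)$, an integer $J$, and $\theta_0,K>0$, depending only on $s$ and $F$, with the following property. Suppose a menu with total loss $L$ has $(s,\eta)$-fast types $\theta_1,\dots,\theta_J$ with $\theta_1\le\theta_0$ and $\theta_{j+1}\le\gamma\theta_j$. Then, under the same standard,
\[
\overline\Pi\ge\mu+\zeta\theta_J-K\Big(\sqrt{L/\theta_J}+c/\theta_J^2\Big).
\]
\end{lem}

\begin{proof}
Fix $s<s_1<s_2<h$, and take $\eta,\zeta,K_1$ from Lemma \ref{lem:block}. Choose $\gamma$ and then $J$ so that
\begin{equation}\label{eq:choice}
2K_1\gamma<s_2-s_1,\qquad J\big((1-\gamma)^3h-s_2\big)\ge\frac{K_1}\zeta+1+\frac1\mu .
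\end{equation}
Let $a_j$ be the pass function that Lemma \ref{lem:block} gives for $\theta_j$. Put
\[
\delta_j=\zeta\theta_j,\qquad\delta=\delta_J,\qquad Q_j=\delta/\delta_j,\qquad \bar u=(K_1/\zeta+Js_2)\,\delta .
\]
Take $\theta_0<\min\{|\theta_L|,\theta_H\}$ so small that $(K_1+Js_2+1)\theta_0\le\gamma$ and $f\ge(1-\gamma)f(0)$ on $[-\theta_0,0]$. The new menu offers the finitely many items below, together with the option of buying nothing. Each type is assigned a best response.

\emph{Basic items.} Item $j\in\{1,\dots,J\}$ runs test $a_j$ with probability $Q_j$ and otherwise does nothing. Its fee is
\[
p_j=Q_ja_j(0)-js_2\delta\ge Q_j\big(1-(K_1+Js_2)\theta_0\big)\ge(1-\gamma)Q_j .
\]
Type $y$ obtains from it the payoff $w_j(y)=Q_j[a_j(y)-a_j(0)]+js_2\delta$. Since $1-a_j(0)\le K_1\theta_j$, we have $w_j(y)\le\bar u$ for all $j$ and $y$.

\emph{Premium items.} Fix $x>0$. Take the tests assigned to good types in the original menu, and abandon each at time $x/c$. When $c=0$, leave them unchanged. A good type $y$ fails his own shortened test with probability at most $r(y)+cT(y)/x$. By Markov's inequality on $\{y\ge x\}$, this is below $\delta$ except on a set of good types of mass at most $\overline fx+L/(x\delta)$.

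For each shortened test the set $\{a>1-\delta\}$ is open. The union of these sets has a countable subcover. So finitely many of them cover all good types except a set of mass
\[
\nu\le(\overline f+1)x+L/(x\delta).
\]
Offer these finitely many tests, each at the fee $1-\bar u-\delta\ge1-\gamma$. A covered type gets more than $\bar u$ from one of them, so he buys a premium item.

\emph{Choices of lemons.} Let $y\in I_j=[-\delta_j,-\gamma\delta_j)$. These intervals are disjoint, and $I_j$ has mass at least $(1-\gamma)^2f(0)\delta_j$. Lemma \ref{lem:block} gives $w_j(y)\ge(js_2-s_1)\delta>0$. For $i<j$ we have $|y|\le\gamma\delta_i$, so
\[
w_i(y)\le\big(2K_1\gamma+(j-1)s_2\big)\delta<w_j(y).
\]
Type $y$ therefore buys a premium item or a basic item with index at least $j$. Since $Q_1\le\dots\le Q_J=1$, he pays at least $(1-\gamma)Q_j$. Each $I_j$ thus yields revenue at least $(1-\gamma)^3f(0)\delta$.

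\emph{Profit.} All fees are nonnegative. By $f(0)=\mu h$ and \eqref{eq:choice}, revenue is at least
\[
\mu-\nu-\mu(\bar u+\delta)+J(1-\gamma)^3\mu h\delta\ \ge\ \mu+\delta-\nu .
\]
No item costs more than $x+c/(\eta\theta_J^2)$ to run. Hence
\[
\overline\Pi\ge\mu+\delta-(\overline f+2)x-\frac L{x\delta}-\frac c{\eta\theta_J^2}.
\]
Taking the supremum over $x>0$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}

\emph{Part (ii).} Take an optimal menu with $D=0$. Then $L=0$, and $\overline\Pi=R\le\mu$ by \eqref{eq:surplus}. Suppose the claim fails. Then for some $s\in(0,h)$ there are good types arbitrarily close to $0$ with $r(\theta)=0$ and $\theta T(\theta)\le s$. Choose $\theta_1,\dots,\theta_J$ among them as in Lemma \ref{lem:dev}. The lemma gives $\overline\Pi\ge\mu+\zeta\theta_J$, a contradiction.

\emph{Part (i).} Under a barrier, selling the test that is never abandoned to all good types at fee $1$ is a menu with revenue $\mu$. If \eqref{eq:sign} holds, \eqref{eq:align} shows that this menu is optimal and that every optimal menu has $D=0$. Lemma \ref{lem:sign} now gives both sufficiency claims.

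Under any separating barrier, an optimal menu has $D=0$ and $R\ge\mu$. So $U=0$ by \eqref{eq:surplus}, and almost every good type pays $1$. He passes almost surely, so $\sigma_\theta=\tau_b$ and $T(\theta)=b/\theta$. Part (ii) then forces $b\ge h$. \qed

\subsection{Proof of Theorem \ref{thm:cost}}

\emph{Part (i).} Fix $s\in(0,h)$ and $\eps\in(0,1)$, and take the constants of Lemma \ref{lem:dev}. Reduce $\theta_0$ so that $f\ge(1-\eps)f(0)$ on $[0,\theta_0]$. Consider any standard and any $c$-optimal menu. We may assume $L\le c\log^2(1/c)$, since otherwise the bound holds for small $c$. Put $\theta_c=c^{1/3}\log(1/c)$, so that $(L+c)/\theta_c^3\to0$. All limits below are uniform over standards and menus.

By \eqref{eq:surplus}, $\overline\Pi\le R+c\le\mu+K\sqrt L+c=\mu+o(\theta_c)$. If types as in Lemma \ref{lem:dev} existed with $\theta_J\ge\theta_c$, the lemma would give
\[
\overline\Pi\ge\mu+\theta_J\Big(\zeta-K\sqrt{L/\theta_J^3}-Kc/\theta_J^3\Big)\ge\mu+\zeta\theta_c/2
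\]
for small $c$. So no such types exist.

It follows that the fast types in $[\theta_c,\theta_0]$ meet fewer than $2J$ of the intervals $(\gamma^{k+1}\theta_0,\gamma^k\theta_0]$. Otherwise, taking one from every second interval that they meet would produce such types. Hence these fast types have measure at most $2J\log(1/\gamma)$ with respect to $d\theta/\theta$. In the same measure, the types in $[\theta_c,\theta_0]$ with $r(\theta)>\eta\theta$ have mass at most
\[
\int_{\theta_c}^{\theta_0}\frac{r(\theta)}{\eta\theta^2}\,d\theta\le\frac D{\eta\underline f\,\theta_c^3}=o(1).
\]
Every other type in this interval has $T(\theta)>s/\theta$. Therefore
\[
L\ge C\ge(1-\eps)f(0)\,s\,c\,\big(\log(\theta_0/\theta_c)-K\big)=\big(1-\eps-o(1)\big)\frac{f(0)s}3\,c\log\frac1c .
\]
Let $s\uparrow h$ and $\eps\downarrow0$.

\emph{Part (ii).} Let $b$ satisfy \eqref{eq:sign}. Sell the test that is never abandoned at fee $1$ to the types $\theta>c$, and nothing to the others. This is a menu. Its profit is
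\[
\int_c^{\theta_H}(1-cb/\theta)\,dF\ge\mu-Kc\log(1/c).
\]
By \eqref{eq:align}, every $c$-optimal menu has $\kappa D+C\le\mu-\Pi\le Kc\log(1/c)$.

\emph{Part (iii).} Write $\tau=\tau_h$, $\bar t=c^{-2/3}$, $\lambda=1-F$ and $g=f-h\lambda$. The density of $\tau$ under $\P_\theta$ is $h(2\pi t^3)^{-1/2}\exp(-(h-\theta t)^2/2t)$. For $\theta\in(0,\theta_H]$ it follows that
\[
\P_\theta(\tau>t)\le Kt^{-1/2}e^{-\theta^2t/2},\qquad \E_\theta(\tau\wedge\bar t)\le\min\{h/\theta,\ Kc^{-1/3}\}.
\]
Integrating the first bound gives
\begin{equation}\label{eq:tails}
\int_0^{\theta_H}\theta\,\P_\theta(\tau>\bar t)\,dF\le Kc,\qquad
c\,\bar t\int_0^{\theta_H}\P_\theta(\tau>\bar t)\,dF\le Kc .
\end{equation}

Consider a reference menu with one test, which runs until $\tau\wedge\bar t$ and submits every approvable record. Its pass function $a^*(\theta)=\P_\theta(\tau\le\bar t)$ is increasing. Sell it to the good types at fee $a^*(0)$, and mark the quantities of this menu with a star. By \eqref{eq:tails}, $D^*\le Kc$. Splitting the cost integral at $c^{1/3}$ gives
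\begin{equation}\label{eq:cstar}
C^*\le Kc+ch\int_{c^{1/3}}^{\theta_H}\frac{f(\theta)}\theta\,d\theta\le\frac{hf(0)}3\,c\log\frac1c+Kc .
\end{equation}
Since $(\lambda a^*)'=\lambda(a^*)'-fa^*$, its revenue is
\[
R^*=\mu a^*(0)=\int_0^{\theta_H}\E_\theta[g+\lambda\theta\tau;\tau\le\bar t\,]\,d\theta .
\]

Now take any $c$-optimal menu. Regard $X$ as defined for all times, and let $N_\theta=\{\tau\le\bar t\,\}\setminus A_\theta$ be the event that type $\theta$ forgoes an available approval. By \eqref{eq:virtual} and \eqref{eq:sign}, $R\le R^*-\Delta$, where
\[
\Delta=\int_{\theta_L}^0\E_\theta\big[|g|+\lambda|\theta|\tau;A_\theta\big]\,d\theta+\int_0^{\theta_H}\E_\theta\big[g+\lambda\theta\tau;N_\theta\big]\,d\theta .
\]
This quantity is finite and nonnegative, and \eqref{eq:sign} gives $D\le D^*+K\Delta$. From $R-C\ge R^*-C^*-c$ we obtain
\begin{equation}\label{eq:gap}
\Delta+C\le C^*+c .
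\end{equation}

It remains to show that the menu cannot save much on data. For $\theta>0$,
\[
T(\theta)\ge\E_\theta[\tau;A_\theta]=\E_\theta(\tau\wedge\bar t)-\E_\theta[\tau;N_\theta]-\bar t\,\P_\theta(\tau>\bar t).
\]
So \eqref{eq:tails} gives
\[
C^*-C\le c\int_0^{\theta_H}\E_\theta[\tau;N_\theta]\,dF+Kc .
\]
Put $k=2\overline f/\lambda(\theta_H/2)$ and split the integral into three ranges. On $[kc,\theta_H/2]$ we have $cf\le\lambda\theta/2$, so this range contributes at most $\Delta/2$. The range $\theta<kc$ contributes at most $Kc^2\bar t\le Kc$. The range $\theta>\theta_H/2$ contributes at most $Kc$, because $\E_\theta\tau=h/\theta$.

Thus $C^*-C\le\Delta/2+Kc$. With \eqref{eq:gap} this yields $\Delta\le Kc$, and so $D\le Kc$. Also $C\le C^*+c$ by \eqref{eq:gap}. The bound on $L$ follows from \eqref{eq:cstar}. \qed

\subsection{Proof of Theorem \ref{thm:rent}}

Put $\delta=c^{1/3}$, and let $c$ be so small that $2\delta<\min\{1,|\theta_L|,\theta_H\}$. Write $\ell(\theta)=|\theta|r(\theta)+cT(\theta)$, so that $L=\int\ell\,dF$.

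Let $\theta\ge\delta$ and $|\theta-y|\le4\delta$. Type $y$ can buy the item of type $\theta$. Applying Lemma \ref{lem:hell} to the failure event of that test gives
\[
u(\theta)-u(y)\le\big(1-a_\theta(y)\big)-r(\theta)\le r(\theta)+16\delta^2T(\theta)\le16\,\ell(\theta)/\delta .
\]
For $z\in[\delta,2\delta)$ we also have $u(-z)\le q(-z)\le\ell(-z)/\delta$. Add these inequalities along the chain $-z,\ z,\ z+\delta,\ z+2\delta,\dots$ For every $n\ge0$ with $z+n\delta\le\theta_H$,
\[
u(z+n\delta)\le\frac{16}\delta\,\Lambda(z),\qquad
\Lambda(z)=\ell(-z)+\sum_{k\ge0:\ z+k\delta\le\theta_H}\ell(z+k\delta).
\]
There are at most $\theta_H/\delta$ such $n$, and $\int_\delta^{2\delta}\Lambda(z)\,dz\le L/\underline f$. So the types above $\delta$ contribute at most $KL/\delta^2$ to $U$. The types below $-\delta$ contribute at most $L/\delta$. The remaining types contribute at most $2\overline f\delta=2\overline fc/\delta^2$. Hence $U\le K(L+c)/\delta^2$, which is the first claim.

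Now let $\Pi\le\mu-\rho$. We may assume $L\le c^{2/3}$. By \eqref{eq:surplus},
\[
U\ge\mu-\Pi-C-K\sqrt D\ge\rho-L-K\sqrt L\ge\rho/2
\]
for small $c$. The second claim follows from the first, since $c=o(c^{2/3})$. \qed

\subsection{Proof of Proposition \ref{prop:disc}}

Let $M$ bound the variance of $\xi$ under any $\P_\theta$, conditional on any randomized upper tail. One can take $M=1$ in the normal case and $M=\sup\xi^2$ in the bounded case. Put $\beta(\theta)=b+M\theta$, and take $b>\max\{h,M|\theta_L|\}$.

Fix a history of $n-1$ draws without approval. Its likelihood ratio against type $0$, times the probability of approval at the next draw, is
\[
x(\theta)=e^{\theta S_{n-1}-n\psi(\theta)}\,\E_0\big[e^{\theta\xi}\varphi_{b-S_{n-1}}(\xi)\big].
\]
Unless $x\equiv0$, the definition of $\varphi$ gives $(\log x)'(0)=b$, and convexity of $\psi$ gives $(\log x)''\le M$. So $x(\theta)e^{-b\theta-M\theta^2/2}$ is nondecreasing for $\theta\le0$ and nonincreasing for $\theta\ge0$.

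The pass function $a$ of any test is a nonnegative mixture of such functions $x$, taken over the histories at which the certifier continues. If he never abandons, approval comes no later than the first time $S_n\ge b$, which is almost surely finite for $\theta\ge0$. So on $\theta\ge0$ the function $1-a$ is also such a mixture, taken over the remaining histories. Consequently $a(\theta+\eps)-a(\theta)\ge-K\eps$ on $\Theta$, and
\[
\partial a\ge\beta a\ \text{ for }\theta<0,\qquad \partial a\ge-\beta(1-a)\ \text{ for }\theta>0 .
\]
Put $\tilde g=f-\lambda_b\beta=g_b-M\theta\lambda_b$. Lemma \ref{lem:rent} gives
\[
R\le\mu+\int_{\theta_L}^0\tilde g\,r\,d\theta-\int_0^{\theta_H}\tilde g\,r\,d\theta .
\]
For $\theta>0$ and large $b$, we have $g_b\ge\min\{\underline f,\theta\}$ and $\lambda_b\le f(0)/b$. For $\theta<0$, we have $g_b\le-(b\underline f-\max|f'|)\,|\theta|$ and $\lambda_b\le1$. So $\tilde g(\theta)/\theta\ge\kappa$ for large $b$, and \eqref{eq:align} holds.

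Let $\tau$ be the approval time when the test is never abandoned. For $\theta>0$ it has finite mean. Given the past and approval at draw $n$, the mean of $S_n$ under $\P_\theta$ is at most $b+M\theta$. Wald's identity gives $\psi'(\theta)\E_\theta\tau\le b+M\theta$, and $\psi'(\theta)\ge\kappa\theta$. So $T(\theta)\le\E_\theta\tau\le K/\theta$.

The sufficiency part of Theorem \ref{thm:free}(i) and the proof of Theorem \ref{thm:cost}(ii) used only \eqref{eq:align}, sure approval of good types, and this bound on duration. They therefore apply here.

Finally, the relative entropy of one draw is at most $K(\theta-y)^2$ for $\theta,y\in\Theta$. By Wald's identity, Lemma \ref{lem:hell} holds with $\E_\theta\sigma$ replaced by $K\E_\theta\sigma$. The proof of Theorem \ref{thm:rent} uses nothing else about the data. \qed

\end{document}
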